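# Block maxima are sufficient for the tail exactly when the blocks are short

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block maxima method has a reputation for wasting data that the peaks-over-threshold method puts to use. We compare the two as statistical experiments, and hence for all procedures at once. Let $k$ maxima be taken over blocks of $m$ independent observations whose tail is Pareto, or generalised Pareto, up to a second order error $A$. Our main result is that the maxima attain the minimax risk of the complete sample, in every bounded decision problem about the tail, if and only if $\sqrt k\,A(m)\to\infty$. This is the opposite of the condition under which an extreme value distribution is customarily fitted. The proof builds a complete synthetic sample from the larger maxima, without knowledge of $A$. We also find the exact Le Cam distance between the $k_0$ largest maxima and the $k_0$ largest observations when no model is assumed, and the exact limiting deficiency under the second order condition.

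## 1 Introduction

Extreme value statistics selects its data in one of two ways. The block maxima (BM) method keeps the largest observation of each block, and the peaks-over-threshold (POT) method keeps the largest observations overall. The first discards large values that share a block with a larger one, and has long been called wasteful. The evidence consists mostly of comparisons between particular estimators; see Cunnane (1973), Ferreira and de Haan (2015), Dombry and Ferreira (2019) and the survey by Bücher and Zhou (2021). Belzile and Davison (2026) measure the cost of long blocks through the Fisher information of an exact generalised extreme value (GEV) model. Subsampled maxima (Wager, 2014) link the two methods, but require the raw data.

Neves and Xu (2025) apply Hill's estimator to the $k_0$ largest of $k$ block maxima, with no requirement that the blocks be long. They establish asymptotic normality and suggest that POT methodology as a whole carries over to block maxima. Their assumptions force $k_0=o(k^{1/3})$. In that range, and indeed for $k_0=o(\sqrt k)$, the $k_0$ largest observations fall in different blocks with probability tending to one, so the two data sets coincide. We determine how far their suggestion holds once relevant observations are actually missing.

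Let $X_1,\dots,X_n$ be i.i.d. with continuous distribution function $F$, where $n=mk$ and $m\ge2$. Put
$$M_i=\max_{(i-1)m<j\le im}X_j,\qquad i=1,\dots,k.$$
The hybrid experiment $\mathcal H(r)$ observes the $r$ largest $M_i$. The POT experiment $\mathcal P(r)$ observes the $r$ largest $X_j$. Thus $\mathcal H(k)$ is the classical BM experiment, and $\mathcal P(n)$ is equivalent to the complete sample. For experiments $\mathcal E=(P_F)$ and $\mathcal E'=(P'_F)$ on a class $\mathcal G$, Le Cam's deficiency is
$$\delta_{\mathcal G}(\mathcal E,\mathcal E')=\inf_K\sup_{F\in\mathcal G}\|KP_F-P'_F\|,$$
where $K$ runs over Markov kernels and $\|P-Q\|=\sup_B|P(B)-Q(B)|$. For losses in $[0,1]$, every procedure in $\mathcal E'$ can be imitated in $\mathcal E$ with its risk changed by at most this amount. The experiments are asymptotically equivalent if both deficiencies tend to zero.

Total variation approximations for extremes are treated by Reiss (1989) and Falk et al. (2011), and minimax theory for the complete sample by Hall and Welsh (1984) and Drees (2001). We know of no earlier evaluation of the deficiency between BM and POT.

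Two devices are borrowed. Hiding simulated points among real ones, and bounding what this can achieve through a random unseen support, come from sample amplification (Axelrod et al., 2020, 2024), a problem that goes back to Le Cam (1974). Rounding an estimator to a randomly shifted grid is a form of Le Cam's discretisation that is used in replicable algorithms (Impagliazzo et al., 2022).

### 1.1 Structure of the paper

From Section 3 onwards we use the second order class of Hall and Welsh (1984), or its generalised Pareto analogue. Fix $\rho<0$ and $A(t)=A_0t^\rho$ with $A_0>0$. Fix $s_0\in(0,1/2]$ with $A(1/s_0)\le1/2$, a compact interval $I$ with non-empty interior, and one of these families of tail functions:

- **(P)** $s_\theta(x)=(x/\sigma)^{-1/\gamma}$, with $\gamma\in I\subset(0,\infty)$ and $\sigma>0$;
- **(GP)** $s_\theta(x)=\{1+\gamma(x-\mu)/\sigma\}_+^{-1/\gamma}$, with $\gamma\in I\subset(-\infty,-\rho)$, $\mu\in\mathbb R$ and $\sigma>0$.

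Write $F_\theta=(1-s_\theta)_+$ and $f_\theta$ for its density.

*Condition A.* The distribution function $F$ is continuous and, for some $\theta$, has on $\{s_\theta\le s_0\}$ a density
$$f=(1+\eta)f_\theta,\qquad |\eta|\le A(1/s_\theta).$$

Let $\mathcal F$ be the class of these $F$, and $\delta=\delta_{\mathcal F}$. Any upper tail of $F$ determines $\theta$. Under (GP) this uses $\gamma<-\rho$, since for larger $\gamma$ a location shift is itself an error of order $A$. The rate-optimal number of exceedances is $k_*=n^{-2\rho/(1-2\rho)}$, and
$$\sqrt k\,A(m)=A_0(k/k_*)^{1/2-\rho}.\tag{1.1}$$

**Section 2** gives the exact distance between $\mathcal H(k_0)$ and $\mathcal P(k_0)$ in the absence of a model. It vanishes if and only if $k_0=o(k^{2/3})$. **Section 3** reconstructs the missing observations under Condition A and proves that the reconstruction is optimal. **Section 4** contains the main result, Theorem 7, which compares the maxima with the complete sample. **Section 5** treats $k_0$ of the same order as $k$. Three lemmas are proved in **Section 6**.

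### 1.2 Notation

Limits are taken as $k\to\infty$, and $m\ge2$ may vary with $k$ in any way. The symbols $O$ and $o$ are uniform over $\mathcal F$. We put $b=-\rho$ and
$$\Psi(\tau)=2\Phi(\tau/2)-1=\|N(\tau,1)-N(0,1)\|.$$

The *depth* of a point $x$ is $z=ns_\theta(x)$, which is roughly its expected rank from the top. Functions of $x$ are also written as functions of $z$. The bound on $\eta$ then reads
$$|\eta(z)|\le a(z):=A(n/z)=A_0k_*^{-1/2}(z/k_*)^b.$$

Samples are read from the top down, as point processes. Let $\lambda=f/F$ be the reversed hazard rate, so that $n\lambda\,|dx|=(1+o(1))\,dz$ for $z=o(n)$. After $N$ observations have been passed, the next arrives with intensity $(n-N)\lambda$. After $B$ block maxima have been passed, the next maximum arrives with intensity $(n-mB)\lambda$.

### 1.3 Dependent random variables

Corollary 2 concerns stationary time series. It needs neither an extremal index nor a domain of attraction. All other results are proved for independent, identically distributed observations only.

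## 2 A distribution-free comparison

Let $\mathcal G$ be any class of continuous distributions whose closure in total variation contains every distribution with a density. One example is the class of continuous $F$ that are second order regularly varying with prescribed $(\gamma,\rho)$, when no uniformity is imposed. Let $\mathrm{Exp}(c)$ be the exponential law with rate $c$.

**Theorem 1.** *For all $m$, $k$ and $k_0\le k$, both deficiencies between $\mathcal H(k_0)$ and $\mathcal P(k_0)$ over $\mathcal G$ equal*
$$d=\Bigl\|\bigotimes_{j=0}^{k_0-1}\mathrm{Exp}(1-j/k)-\bigotimes_{j=0}^{k_0-1}\mathrm{Exp}(1-j/n)\Bigr\|.$$
*The identity kernel has error $d$ at every continuous $F$. Moreover,*
$$d=\Psi\Bigl(\bigl(1-\tfrac1m\bigr)\frac{k_0^{3/2}}{\sqrt3\,k}\Bigr)+o(1).$$

**Proof.** Let $Y_1>Y_2>\cdots$ be the ordered maxima. By Rényi's representation,
$$\bigl(-n\log F(Y_i)\bigr)_{i\le k}\overset d=\Bigl(\sum_{j<i}\frac{E_j}{1-j/k}\Bigr)_{i\le k},\tag{2.1}$$
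with i.i.d. standard exponential $E_j$. The same holds for the ordered observations, with $j/n$ in place of $j/k$. The transformation is almost surely invertible, so the identity kernel has error $d$.

Put $\alpha_j=1-(1-j/k)/(1-j/n)$. Under the POT law, the log-likelihood ratio is distributed as $\sum_{j<k_0}\{\log(1-\alpha_j)+\alpha_jE_j\}$. If $k_0^{3/2}/k$ is bounded, then $\max_j\alpha_j\to0$ and
$$\sum_{j<k_0}\alpha_j^2=(1-1/m)^2\frac{k_0^3}{3k^2}+o(1).$$
The central limit theorem gives the approximation to $d$. If $k_0^{3/2}/k\to\infty$, then $d\to1$, because $d$ increases with $k_0$.

It remains to show that no kernel improves on the identity. By the assumption on $\mathcal G$, we may use any $F$ with a density. Fix integers $J$ and $L$. For $g=1,\dots,J$, choose independently and uniformly one of the $L$ unit intervals that partition $[gL,(g+1)L)$. Let $F_S$ be uniform on the union $S$ of the chosen intervals. Give $x$ the label $\lfloor x/L\rfloor$. Under $F_S$ this equals $\lceil JF_S(x)\rceil$ almost surely, so in either experiment the labels are independent of $S$.

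Let $P$ and $P'$ be the laws of the label vector in the input and target experiments. Let $E$ be a set of strictly decreasing label vectors. Suppose that the output of a kernel lies in $S^{k_0}$ and has its labels in $E$. Then either its label vector equals that of the input, or it has a point of $S$ with a label absent from the input. Averaged over $S$, the second event has probability at most $k_0/L$. The deficiency is therefore at least
$$P'(E)-P(E)-k_0/L.$$
Let $L\to\infty$, maximise over $E$, and let $J\to\infty$ through powers of two. Ties between labels become negligible, and the bound tends to $d$ by martingale convergence. ∎

**Remark 1.** For $k_0=o(k^{2/3})$, every weak limit theorem for a statistic of the $k_0$ largest observations holds unchanged for the $k_0$ largest maxima, whatever $m$ is. Neves and Xu (2025, Section 4) meet the exponent $2/3$ in the bias of their estimator. Theorem 1 shows that no model-free correction can extend the equivalence beyond it.

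**Corollary 2.** *Let $(X_j)$ be stationary, with a continuous marginal distribution and absolute regularity coefficients $\beta(\ell)$. Let $m'<m$ divide $m$. Suppose that $k_0\to\infty$, $k_0=o(k)$, and that $k_0\ell/m'+(n/m')\beta(\ell)\to0$ for some $\ell=\ell_n\ge1$. Then the total variation distance between the laws of the $k_0$ largest maxima at block sizes $m$ and $m'$ is*
$$\Psi\Bigl(\bigl(1-\tfrac{m'}m\bigr)\frac{k_0^{3/2}}{\sqrt3\,k}\Bigr)+o(1).$$

**Proof.** Delete the last $\ell$ observations from each of the $k'=n/m'$ short blocks. Choose $u$ so that a trimmed block exceeds $u$ with probability $2k_0/k'$, and put $p=P(\max_{j\le\ell}X_j>u)$.

A trimmed block contains $J=\lfloor m'/(2\ell)\rfloor$ stretches of length $\ell$, separated by gaps of length $\ell$. Each stretch is the first to exceed $u$ with probability at least $p/2-\beta(\ell)$. Hence
$$k'p\le4k_0/J+2k'\beta(\ell)\to0,$$
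so with probability tending to one no deleted value exceeds $u$.

The trimmed maxima are within $k'\beta(\ell)$ in total variation of an i.i.d. sample (Eberlein, 1984). For that sample, the number of long blocks exceeding $u$ is binomial with mean $(2+o(1))k_0$. With probability tending to one, the deletion therefore changes neither vector. Apply Theorem 1 with block size $m/m'$. ∎

## 3 Reconstruction from the $k_0$ largest block maxima

Under Condition A, the loss of information is governed by the familiar bias term $\sqrt{k_0}A(n/k_0)$, multiplied by the top fraction $k_0/k$.

**Theorem 3.** *Let $k_0\to\infty$ and $k_0/k\to0$, and put*
$$\tau_n=\Bigl(1-\frac1m\Bigr)\frac{k_0}{k}\,\frac{\sqrt{k_0}\,A(n/k_0)}{\sqrt{3-2\rho}}.$$
*For any $k_1$ with $k_0\le k_1\le k$,*
$$\delta\bigl(\mathcal H(k_1),\mathcal P(k_0)\bigr)=\Psi(\tau_n)+o(1).$$
*This value is attained by a kernel that does not depend on $\rho$, $A_0$, $s_0$ or $I$.*

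We need three lemmas, whose proofs are in Section 6. The first is standard.

**Lemma 4.** *Let $P_n$ and $Q_n$ be laws of a finite, possibly marked, point process $N$. Let them agree on any initial information, and on the law of each mark given its position and the past. Suppose that, with $P_n$-probability tending to one, the intensity under $Q_n$ is $1+e_n$ times that under $P_n$, with $e_n$ predictable. Let $\Lambda_n$ be the compensator under $P_n$. If $\sup|e_n|\to0$ and $\int e_n^2\,d\Lambda_n\to\tau^2$ in $P_n$-probability, then under $P_n$*
$$\log\frac{dQ_n}{dP_n}=\int e_n\,d(N-\Lambda_n)-\frac{\tau^2}2+o_p(1)\xrightarrow{d}N\Bigl(-\frac{\tau^2}2,\tau^2\Bigr),$$
*and $\|P_n-Q_n\|\to\Psi(\tau)$.*

The second lemma supplies a fitted model that may be treated as independent of the data. Fix $b'\in(0,b)$, with $b'>\max I$ under (GP).

**Lemma 5.** *Let $r\to\infty$, $r\le k/2$, $r/n\to0$ and $h\to0$. There are a finitely valued random variable $\xi$ independent of the data, a statistic $\hat\theta$ of $\xi$ and the $r$ largest maxima, and a value $\bar\theta=\bar\theta(F,\xi)$ such that*
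$$P(\hat\theta\ne\bar\theta)=O\bigl(1/(h\sqrt r)\bigr).$$
*Moreover,*
$$\Bigl|\log\frac{s_{\bar\theta}}{s_\theta}\Bigr|+\Bigl|\log\frac{f_{\bar\theta}}{f_\theta}\Bigr|=O(\zeta(z)),\qquad \zeta(z):=\{h+a(r)\}(z/r)^{b'},\tag{3.1}$$
*at all depths $z\in[r,ns_0]$ where $\zeta(z)$ is below a small constant. The statistic depends on $\mathcal F$ only through the choice of (P) or (GP). The lemma also holds for $m=1$.*

The third lemma is the central step. Let $\bar\lambda$ be the reversed hazard rate of a non-random distribution $G$. For each $M_i$, draw $m-1$ independent values from $G$ conditioned to lie below $M_i$. Pool these values with the maxima, and forget which is which. The result is close to an i.i.d. sample from a distribution much nearer to $F$ than $G$ is.

**Lemma 6.** *Let $k_0\to\infty$ and $k_0/k\to0$, and suppose that $\bar\lambda\le2\lambda$ on $\{z\le2k_0\}$. There is a non-random function $\epsilon$, with $\epsilon(z)\sim(1-1/m)z/k$ uniformly on this region, for which the following holds. The pooled values in the region are within $o(1)$ in total variation of the values in the region of $n$ i.i.d. variables with reversed hazard rate*
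$$\lambda^*=\lambda+\epsilon\,(\bar\lambda-\lambda).$$

### 3.1 The reconstruction and the upper bound

Suppose that $3\sqrt k<k_0=o(k)$. We fit a separate model at each dyadic depth, using only ranks well above that depth. This is what makes knowledge of $\rho$ unnecessary.

Let $j_i=2^{-i}k_0$ for $i=0,\dots,i_*$, where $\sqrt k\le j_{i_*}<2\sqrt k$. For each $j=j_i$, apply Lemma 5 with
$$r=\lfloor j/\log(k/j)\rfloor,\qquad h=(k/j)^{1/4}r^{-1/2},$$
and call the results $\hat\theta_i$ and $\bar\theta_i$. The probability that $\hat\theta_i\ne\bar\theta_i$ for some $i$ is $O\{\sum_i(j_i/k)^{1/4}\}=o(1)$. The kernel uses the $\hat\theta_i$. At a cost of $o(1)$ in total variation, we analyse it with the $\bar\theta_i$ instead. We condition on the auxiliary variables $\xi$, so that the $\bar\theta_i$ are non-random.

For $z\ge j/2$, the quantity in (3.1) satisfies
$$\zeta(z)=a(z)(z/r)^{b'-b}+h(z/r)^{b'}=o(a(z))+O\bigl(j^{-1/2}(k/j)^{1/3}(z/j)^{b'}\bigr),\tag{3.2}$$
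uniformly in $i$. Define $u_i$ by $s_{\bar\theta_i}(u_i)=j_i/n$. By (3.2), the depth of $u_i$ is $(1+o(1))j_i$. Let $\bar\lambda$ equal

- zero above $u_{i_*}$;
- the reversed hazard rate of $F_{\bar\theta_i}$ on $(u_{i-1},u_i]$, for $1\le i\le i_*$;
- the reversed hazard rate of $F_{\bar\theta_0}$ below $u_0$.

Put $\nu(z)=1$ for $z\le3\sqrt k$, and $\nu(z)=z^{-1/2}(k/z)^{1/3}$ otherwise. On the $i$th piece,
$$\frac{\bar\lambda}{\lambda}=\frac{f_{\bar\theta_i}}{f_\theta}\cdot\frac1{1+\eta}\cdot\frac F{F_{\bar\theta_i}},\qquad \frac F{F_{\bar\theta_i}}=1+O\Bigl(\frac zn(a+\zeta)\Bigr).$$
It follows from (3.2) that, on $\{z\le2k_0\}$, we have $\bar\lambda\le2\lambda$ and
$$\bar\lambda/\lambda=1-\tilde\eta+O(\nu)\quad\text{for some }\tilde\eta=\eta+o(a).\tag{3.3}$$
The term $O(\nu)$ will be negligible, because
$$\int_0^{2k_0}(z/k)^2\nu(z)^2\,dz=O\bigl(k^{-1/2}+(k_0/k)^{4/3}\bigr)\to0.\tag{3.4}$$

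**Proof of Theorem 3, upper bound.** By passing to subsequences, we may assume that $\tau_n$ is bounded. By Theorem 1, we may also assume that $k_0>3\sqrt k$. Impute with $\bar\lambda$ and output the $k_0$ largest pooled values. Only the $k_0$ largest maxima are needed for this.

By Lemma 6, it suffices to compare the laws of $\mathcal P(k_0)$ under $\lambda$ and $\lambda^*$. Their intensities have ratio $1+e$, where
$$e=\epsilon\{-\eta+o(a)+O(\nu)\},\qquad \sup|e|=O(k_0/k).$$
The compensator is $(1+o(1))\,dz$ up to the depth $(1+o_p(1))k_0$ of the last observation. By (3.4),
$$\int e^2\,d\Lambda=(1-1/m)^2\int_0^{k_0}(z/k)^2\eta(z)^2\,dz+o_p(1).$$
Since $|\eta(z)|\le a(k_0)(z/k_0)^b$, the first term on the right is at most $\tau_n^2$. Take arbitrary sequences of $F$ and of values of $\xi$, and apply Lemma 4 along subsequences on which that term converges. This gives the uniform bound $\Psi(\tau_n)+o(1)$, which is preserved on averaging over $\xi$. ∎

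### 3.2 The lower bound

The idea is to give $\eta$ a random sign that changes on a very fine scale. Real observations favour the positive sign. Simulated ones cannot.

**Proof of Theorem 3, lower bound.** It suffices to take $k_1=k$. Fix $\theta$ and $q\in(0,1)$. Cut the depth interval $(0,qk_0]$ into $L$ equal cells, and give the cells independent fair signs. Let $\chi$ equal the sign of a cell on its first half and the opposite sign on its second half. Set $\eta=a\chi$ on the cells, with $a$ evaluated at the left end of each cell, and $\eta=0$ elsewhere. This defines a random $F_\chi\in\mathcal F$.

For fixed $n$, $F_\chi\to F_\theta$ uniformly as $L\to\infty$. In either experiment the likelihood is a product of values of $f$ and powers of $F$. So, up to a total variation error that vanishes as $L\to\infty$, the joint law of signs and data is as follows.

- The data follow their law under $F_\theta$, and no two points share a cell.
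- Given the data, the signs are independent. In a cell containing a data point at depth $Z$, the variable $\chi(Z)$ has mean $a(Z)$. The other signs are fair.

Choose $L=L_n$ so large that this error, and the discretisation errors below, are $o(1)$.

Put $g(z)=(z/k_0)^{1+b}1\{z\le qk_0\}$ and $v=q^{3+2b}/(3+2b)$. Under $F_\theta$, the depths of the observations have mean measure $dz$. Those of the maxima have mean measure $(1-z/n)^{m-1}dz$. Define
$$\mu_n=\int ga\,dz,\qquad d_n=\int ga\,\{1-(1-z/n)^{m-1}\}\,dz,\qquad t_n=\frac{d_n}{\sqrt{k_0v}}\sim q^{3/2+b}\tau_n.$$
In both cases $\sum g(Z)a(Z)$ has variance $O(k_0a(k_0)^2)=o(k_0)$. Hence this sum equals
$$\mu_n+o_p(\sqrt{k_0})\ \text{ over the observations},\qquad \mu_n-d_n+o_p(\sqrt{k_0})\ \text{ over the maxima}.\tag{3.5}$$

Let $E_\chi$ be the set of configurations $(z_1,\dots,z_{k_0})$ with no two points in one cell and with
$$\Bigl|\sum_jg(z_j)^2-k_0v\Bigr|\le k_0^{3/4},\qquad T:=\sum_jg(z_j)\chi(z_j)>\mu_n-d_n/2.$$

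Consider first genuine POT data. With probability tending to one, they include all observations of depth at most $qk_0$ and meet the first two requirements. Given the data, $T$ is then a sum of independent bounded terms, with variance $(1+o(1))k_0v$ and with mean given by (3.5). By the Berry–Esseen theorem, $E_\chi$ has average probability $\Phi(t_n/2)+o(1)$.

Now apply any kernel to the maxima, and condition on both input and output. Conditioning on the output does not further change the law of the signs. If the output meets the first two requirements, $T$ is again a sum of independent bounded terms with variance $(1+o(1))k_0v$. Only cells containing a maximum contribute to its mean, and each does so at most once. The mean is thus at most the sum over the maxima in (3.5). So $E_\chi$ has average probability at most $\Phi(-t_n/2)+o(1)$, uniformly over kernels.

The deficiency is therefore at least $\Psi(t_n)-o(1)$. Let $q\uparrow1$. ∎

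## 4 Sufficiency for the tail and the choice of block size

A *tail problem* consists of a decision space and a loss with values in $[0,1]$ that depends on $F$ only through its quantiles above level $1-k_*/n$. It may vary with $n$. Examples are estimation, testing and confidence sets for $\gamma$, for extreme quantiles and for the corresponding expected shortfalls, with any scaling of the error.

Let $R(\mathcal E)$ be the minimax risk over $\mathcal F$ in the experiment $\mathcal E$, with randomised rules allowed. The most that blocking can waste is
$$W_n=\sup_{\text{tail problems}}\bigl\{R(\mathcal H(k))-R(\mathcal P(n))\bigr\}\ge0.$$

**Theorem 7.**

*(i) Let $\omega\to\infty$ with $\omega\le k^{1/4}$. There is a kernel from the block maxima to $\mathbb R^n$, depending only on $m$, $k$, $\omega$ and the choice of (P) or (GP), with the following property. For every class $\mathcal F$ with $k\ge\omega^2k_*$, and uniformly in $F\in\mathcal F$, its output is within $o(1)$ in total variation of a finite mixture of laws $(F')^{\otimes n}$. Each $F'$ belongs to $\mathcal F$ and has the same quantiles as $F$ above level $1-k_*/n$.*

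*(ii) $W_n\to0$ if and only if $\sqrt k\,A(m)\to\infty$, that is, if and only if $m=o(n^{1/(1-2\rho)})$. If $\sqrt k\,A(m)$ is bounded, a gap bounded away from zero already occurs in a test between two values of $\theta$.*

**Proof.** (i) Take $k_0=\lfloor k/\omega\rfloor$ and impute as in Section 3.1. Keep the pooled values above $u_0$. Complete them to $n$ values with independent draws from $F_{\bar\theta_0}$ conditioned to lie below $u_0$, and permute at random.

For each value of the auxiliary variables, define $F'$ above $u_0$ by the reversed hazard rate
$$\lambda'=\lambda\,\bigl(1-\epsilon\tilde\eta\,1\{z>2k_*\}\bigr).$$
Below $u_0$, put $F'=F_{\bar\theta_0}\,F'(u_0)/F_{\bar\theta_0}(u_0)$. Then $F'=F$ on $\{z\le2k_*\}$, so the quantiles agree as required. By (3.3) and (3.4),
$$\int_0^{z(u_0)}(\lambda^*/\lambda'-1)^2\,dz=O\Bigl(\int_0^{2k_*}(z/k)^2a(z)^2\,dz\Bigr)+o(1)=O(k_*^2/k^2)+o(1)\to0.$$
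By Lemmas 4 and 6, the retained values are within $o(1)$ of the exceedances of $u_0$ in a sample from $F'$. Given these exceedances, the completion has exactly the right conditional law. The output is therefore within $o(1)$ of $(F')^{\otimes n}$. Averaging over the auxiliary variables gives the mixture.

It remains to verify Condition A for $F'$, with the same $\theta$ and the same constants. For $2k_*<z\le z(u_0)$ we have $\log(F'/F)=O(\epsilon az/n)=o(\epsilon a)$. The density $f'=\lambda'F'$ thus satisfies
$$f'/f_\theta=(1+\eta)(1-\epsilon\tilde\eta)\{1+o(\epsilon a)\}=1+(1-\epsilon)\eta+o(\epsilon a).$$
Hence $|f'/f_\theta-1|\le(1-\epsilon)a+o(\epsilon a)\le a$ for large $k$.

Below $u_0$ we use $k\ge\omega^2k_*$, which gives
$$\frac{\nu(k_0)}{a(k_0)}=O\bigl(\omega^{1/3}(k_0/k_*)^{-1/2-b}\bigr)=O(\omega^{-1/6}).$$
Since $b'<b$, (3.1) and (3.2) yield $f_{\bar\theta_0}/f_\theta=1+o(a(z))$ on the whole range $z(u_0)\le z\le ns_0$. The constant $F'(u_0)/F_{\bar\theta_0}(u_0)$ equals $1+O(a(k_0)k_0/n)$. So $|f'/f_\theta-1|=o(a)$ on this range, and $F'\in\mathcal F$.

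(ii) Suppose that $\sqrt kA(m)\to\infty$. By (1.1), part (i) applies with $\omega=\min\{(k/k_*)^{1/2},k^{1/4}\}$. Apply any rule for the complete sample to the synthetic sample. The loss at $F$ equals the loss at each $F'$. The resulting risk therefore exceeds the maximal risk of the original rule by at most the total variation error. Hence $W_n\to0$.

Conversely, suppose that $k/k_*\to\kappa\in[0,\infty)$ along a subsequence. Then $m\to\infty$. Fix $\theta_0$ and measure depth with respect to it. Put
$$\varepsilon=A_0k_*^{-1/2},\qquad s_{\theta_\pm}=(1\pm\varepsilon)s_{\theta_0},\qquad g(t)=(1-t^b)_+.$$
Consider testing $\theta=\theta_+$ against $\theta=\theta_-$, with loss one for a wrong choice and zero loss at all other values of $\theta$.

Every $F\in\mathcal F$ with parameter $\theta_\pm$ satisfies
$$\pm(f/f_{\theta_0}-1)\ge\varepsilon g(z/k_*)-O(\varepsilon^2),\qquad z\le k_*.$$
With the complete sample, whose depths are $Z_1,\dots,Z_n$, decide by the sign of $\sum_jg(Z_j/k_*)-k_*\int g$. The variance of this statistic is $(1+o(1))k_*\int g^2$. The central limit theorem gives
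$$R(\mathcal P(n))\le\Phi\Bigl(-A_0\Bigl\{\int_0^1g(t)^2\,dt\Bigr\}^{1/2}\Bigr)+o(1).\tag{4.1}$$

For the maxima, define $F_\pm\in\mathcal F$ as follows. On $\{z\le3n/4\}$, let $f_\pm/f_{\theta_0}$ be the point nearest to one in the interval
$$(1\pm\varepsilon)\,[\,1-A(1/s_{\theta_\pm}),\ 1+A(1/s_{\theta_\pm})\,].$$
Elsewhere, let $f_\pm$ be the multiple of $f_{\theta_0}$ that gives total mass one. The reversed hazard rates of $F_+$ and $F_-$ have ratio $1+2\varepsilon g(z/k_*)+o(\varepsilon)$ uniformly.

The compensator of the maxima has total mass $O_p(k)$, and $k\varepsilon^2=O(1)$. On $\{z\le k_*\}$ it equals $\{e^{-z/k}+o_p(1)\}\,dz$, by the Glivenko–Cantelli theorem. So Lemma 4 applies with $\tau^2=4A_0^2\int g(t)^2e^{-t/\kappa}dt$, read as zero if $\kappa=0$. Every test has an error probability of at least $\{1-\Psi(\tau)\}/2-o(1)$, that is,
$$R(\mathcal H(k))\ge\Phi\Bigl(-A_0\Bigl\{\int_0^1g(t)^2e^{-t/\kappa}\,dt\Bigr\}^{1/2}\Bigr)-o(1).$$
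This limit is strictly larger than the one in (4.1). ∎

**Remark 2.** The asymptotic normality theory for GEV fitting requires $\sqrt k$ times the approximation error to stay bounded (Ferreira and de Haan, 2015; Dombry and Ferreira, 2019). For $\rho>-1$, this is exactly the regime in which Theorem 7 finds waste. For $\rho<-1$, Bücher and Zhou (2021) record the rate $n^{-1/3}$ for BM estimators, against $n^{\rho/(1-2\rho)}$ for POT estimators. Theorem 7 shows that this gap comes from the GEV fit. Maxima of short blocks attain the minimax risk of the complete sample, including its constant.

**Remark 3.** Substituting maxima for observations does not prove Theorem 7. For $\rho\le-1$ we have $k_*\ge k^{2/3}$. By Theorem 1, the $k_*$ largest maxima and the $k_*$ largest observations then remain apart in total variation even for $m=2$.

## 5 The top fraction $k_0/k$ and the worth of a long block

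The usual POT bias condition, which Neves and Xu (2025) also impose, leads to a simple criterion for equivalence.

**Theorem 8.** *Let $k_0\to\infty$, $k_0\le k$ and $\sqrt{k_0}A(n/k_0)=O(1)$. Then $\mathcal H(k_0)$ and $\mathcal P(k_0)$ are asymptotically equivalent over $\mathcal F$ if and only if $k_0/k\to0$.*

**Proof.** Let $k_0/k\to0$. Theorem 3 gives $\delta(\mathcal H(k_0),\mathcal P(k_0))\to0$. For the other direction we may assume $k_0\ge\sqrt k$, by Theorem 1.

Give the $k_0$ largest observations distinct random indices in $\{1,\dots,n\}$. They occupy $B$ blocks and reveal the $B$ largest maxima, where $E(k_0-B)\le k_0^2/k$. If $Y$ is the smallest of these observations, the other maxima are conditionally i.i.d. with distribution function $(F/F(Y))^m$. Simulate the largest $k_0-B$ of them with $F_{\hat\theta}$ in place of $F$. Here $\hat\theta$ comes from Lemma 5, applied to the observations with $r=\lfloor k_0/2\rfloor$ and $h=(k/k_0)^{1/4}k_0^{-1/2}$.

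With probability tending to one, only depths in $[k_0/2,2k_0]$ are involved. There the relative error in the intensity is $O(h)$. The compensator of the missing points has mean $E(k_0-B)$, and $h^2k_0^2/k\to0$. So Lemma 4 applies with $\tau=0$.

Now let $k_0/k\to c\in(0,1]$ along a subsequence. Then $k=O(k_*)$, and $m$ grows at least like a power of $n$. Fix $\theta_0$ with $\gamma$ interior to $I$, and put $t=ms_{\theta_0}$. Both parametric families are closed under small changes of the form $s\mapsto\alpha s^\beta$. For $v\in\mathbb R^2$ we may therefore define $\theta_v$ by
$$ms_{\theta_v}=t\exp\bigl[k^{-1/2}\{v_1+v_2(\log t-1)\}\bigr].\tag{5.1}$$

Under each $\theta_v$, all observed points satisfy $k^{-2}\le t\le3\log k$ with probability tending to one. On this range the relative change in intensity is $k^{-1/2}\{v^\top w(t)+o(1)\}$, where $w(t)=(1,\log t)^\top$. By Lemma 4, both experiments are locally asymptotically normal, with information matrices
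$$J_{\mathcal P}(c)=\int_0^cww^\top dt,\qquad J_{\mathcal H}(c)=\int_0^{-\log(1-c)}ww^\top e^{-t}\,dt.\tag{5.2}$$
Their off-diagonal entries are $\int_0^c\log t\,dt$ and $\int_0^c\log\{-\log(1-t)\}\,dt$, which differ. So for some $v$, the total variation distance between the laws at $\theta_0$ and $\theta_v$ has different limits in the two experiments. Kernels cannot increase total variation, so the experiments are not asymptotically equivalent. ∎

For long blocks, one can ask how many exceedances a maximum is worth. Cunnane (1973) obtained about $1.65$ for estimating high return levels in a Gumbel model. The next result gives the answer for all decision problems simultaneously.

**Theorem 9.** *Assume (P), $\sqrt kA(m)\to0$ and $k_0/k\to c\in(0,\infty)$. Let $\gamma_E$ be Euler's constant, and let $c_-\approx0.433$ and $c_+\approx1.664$ be the two positive roots of*
$$(1-c)(\pi^2/6-c)=c\,(\log c-1+\gamma_E)^2.$$
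*Then $\delta(\mathcal H(k),\mathcal P(k_0))\to0$ if and only if $c\le c_-$. Likewise, $\delta(\mathcal P(k_0),\mathcal H(k))\to0$ if and only if $c\ge c_+$.*

**Proof.** Replacing $F$ by $F_\theta$ changes the intensities by a factor $1+O(A(m)t^b)$, where $t=ms_\theta$. In both experiments, Lemma 4 applies with $\int e^2d\Lambda=O_p(kA(m)^2)=o_p(1)$. We may thus assume that $F=F_\theta$. The local experiments (5.1) have information matrices $J_{\mathcal H}(1)$ and $J_{\mathcal P}(c)$, and the formula for the latter holds for every $c>0$.

We claim that the deficiency vanishes if and only if the information $J$ of the input dominates the information $J'$ of the target in the positive semidefinite order. Necessity follows from the two-point argument just given.

If $J\succeq J'$, adding independent noise turns $N(v,J^{-1})$ into $N(v,J'^{-1})$. For finite parameter sets, local asymptotic normality implies convergence in deficiency to these Gaussian experiments (Le Cam, 1986, Chapter 6). By Lemma 4, the laws at bounded $v$ and $v'$ are within $O(|v-v'|)+o(1)$ of each other. Finite nets then show that the deficiency vanishes on every ball. It therefore vanishes on balls whose radius $R_n$ tends to infinity slowly enough.

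This holds uniformly in the centre $\theta_0$, since the maps $x\mapsto\sigma x^p$ carry any centre to any other. Apply Lemma 5 with $r=\min(k_0,\lfloor k/2\rfloor)$ and $h=(R_n/k)^{1/2}$. It provides a centre that is independent of the data, up to an event of vanishing probability, and whose ball contains $\theta$. This proves the claim.

Finally, put $y=\log c-1+\gamma_E$. In the basis $(1,\log t+\gamma_E)$, the two matrices are
$$\begin{pmatrix}1&0\\0&\pi^2/6\end{pmatrix}\quad\text{and}\quad c\begin{pmatrix}1&y\\y&1+y^2\end{pmatrix}.$$
The determinant of their difference is $(1-c)(\pi^2/6-c)-cy^2$. By (5.2), both eigenvalues of $J_{\mathcal P}(c)-J_{\mathcal H}(1)$ increase strictly in $c$, from negative values to infinity. The larger vanishes at $c_-$ and the smaller at $c_+$. ∎

## 6 Proofs

**Proof of Lemma 4.** We use the likelihood formula for point processes, Lenglart's inequality and the martingale central limit theorem (Andersen et al., 1993, Sections II.5 and II.7). With probability tending to one,
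$$\log\frac{dQ_n}{dP_n}=\int\log(1+e_n)\,dN-\int e_n\,d\Lambda_n.$$
Since $\int e_n^4\,d\Lambda_n\to0$, Lenglart's inequality gives $\int e_n^2\,dN\to\tau^2$. Expanding the logarithm yields the stated representation. The martingale in it has vanishing jumps and predictable variation tending to $\tau^2$, so it is asymptotically $N(0,\tau^2)$. Finally,
$$\|P_n-Q_n\|=E_{P_n}(1-dQ_n/dP_n)_+\to\Psi(\tau).\qquad∎$$

**Proof of Lemma 5.** Parametrise the family at depth $r$, as
$$s_\theta(x)=\frac rn\,y,\qquad y=\{1+\gamma(x-u)/\varsigma\}^{-1/\gamma},$$
with $\varsigma=\gamma u$ under (P). Measure the distance from $\theta$ to $\theta'$ by $|\gamma'-\gamma|+|\log(\varsigma'/\varsigma)|+|u'-u|/\varsigma$.

Let $i$ run over $r$, $\lfloor r/2\rfloor$ and, under (GP), $\lfloor r/4\rfloor$. By (2.1), the constants $p_i=1-\exp\{E\log F(Y_i)\}$ do not depend on $F$. The numbers $np_i/r$ stay bounded, and bounded away from zero and from each other. Also by (2.1), the relative errors
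$$V_i=\{1-F(Y_i)\}/p_i-1$$
satisfy $EV_i^2=O(1/r)$.

Given points $x_i$, consider the Pickands-type fit defined by $s_{\theta'}(x_i)=p_i$. Under (P), it is linear interpolation on logarithmic scales. Under (GP), the logarithm of the ratio of the two spacings has a positive derivative in $\gamma'$ and so determines it; location and scale then follow. In either case the fit is equivariant and smooth, and hence locally Lipschitz in our distance.

Let $\theta^\circ$ be the fit to the quantiles $F^{\leftarrow}(1-p_i)$, and $\tilde\theta$ the fit to the $Y_i$. By Condition A, $\theta^\circ$ is within $O(a(r))$ of $\theta$. Since $1/2\le f/f_\theta\le3/2$, the fit $\tilde\theta$ is within $O(\max_i|V_i|)$ of $\theta^\circ$, outside an event of probability $O(1/r)$.

Round $\gamma$ and $\log\varsigma$ to grids of mesh $h$. Under (GP), then round $u$ to a grid whose mesh is $h$ times the rounded $\varsigma$. Shift each grid independently by a fraction of its mesh that is uniform on $\{0,1/n,\dots,1-1/n\}$. These fractions form $\xi$. Let $\hat\theta$ and $\bar\theta$ be the roundings of $\tilde\theta$ and $\theta^\circ$. Such a grid separates two numbers with probability at most $1/n$ plus their distance divided by the mesh. Hence $P(\hat\theta\ne\bar\theta)=O(1/(h\sqrt r))$. Moreover, $\bar\theta$ is within $O(h+a(r))$ of $\theta$.

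Under (GP), the derivatives of $\log y$ with respect to $\gamma$, $\log\varsigma$ and $u$ are
$$\frac{y^\gamma-1-\gamma\log y}{\gamma^2},\qquad\frac{1-y^\gamma}{\gamma},\qquad\frac{y^\gamma}{\varsigma},$$
read by continuity at $\gamma=0$. Under (P), its derivatives with respect to $\gamma$ and $\log u$ are $-\gamma^{-1}\log y$ and $\gamma^{-1}$. So for $y\ge1/2$, $\log y$ changes at rate $O(y^{b'})$ per unit distance.

When $\zeta(z)$ is small, $y$ therefore stays within a factor two of $z/r$ along the segment from $\theta$ to $\bar\theta$. Integrating along the segment bounds the first term in (3.1). The bound on the second follows from $f_\theta=(r/n)\,y^{1+\gamma}/\varsigma$. ∎

**Proof of Lemma 6.** Mark each pooled value as real or imputed. At level $x$, let $B$ and $N$ be the numbers of maxima and of pooled values above $x$. The blocks already reached still hold
$$D=mB-N=(m-1)B-(N-B)$$
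imputed values below $x$. Real points arrive with intensity $(n-mB)\lambda$, and imputed points with intensity $D\bar\lambda$. The total intensity is therefore
$$(n-N)\Bigl\{\lambda+\frac D{n-N}(\bar\lambda-\lambda)\Bigr\}.\tag{6.1}$$

Define $\epsilon=ED/(n-EN)$. Uniformly in $z\le2k_0$,
$$EB=k(1-F^m)\sim z,\qquad E(N-B)=\int_x^\infty ED\;\bar\lambda=O(z^2/k).$$
It follows that $\epsilon\sim(1-1/m)z/k$.

Both $D$ and $N$ are sums of independent contributions from the blocks, and block $i$ contributes at most $m1\{M_i>x\}$. Their variances are thus $O(m^2k_0)$. Throughout the region, $D+N=mB=O_p(mk_0)=o_p(n)$. Also,
$$\frac D{n-N}-\epsilon=\frac{(D-ED)+\epsilon\,(N-EN)}{n-N}.\tag{6.2}$$
On the event $\{mB\le n/4\}$, this difference has second moment $O(k_0/k^2)$.

Let $Q$ be the law with total intensity $(n-N)\lambda^*$ and the same rule for marks. Where (6.1) vanishes, marks may be assigned arbitrarily. Under $Q$ the total intensity does not involve the marks. The positions are therefore those of an i.i.d. sample with reversed hazard rate $\lambda^*$.

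Write the ratio of $(n-N)\lambda^*$ to (6.1) as $1+e$. With probability tending to one, $|e|$ is bounded throughout the region by a constant times the absolute value of (6.2), and the compensator is at most $3\,dz$. Hence
$$\sup|e|=O_p(k_0/k),\qquad\int e^2\,d\Lambda=O_p(k_0^2/k^2).$$
Lemma 4 with $\tau=0$ completes the proof. ∎
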